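# Low-rank plus sparse trace regression from $rd+s$ samples, for every low-rank component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trace regression when the $d_1\times d_2$ parameter is the sum of a rank-$r$ matrix and an $s$-sparse matrix. The model has about $rd+s$ degrees of freedom, where $d=d_1+d_2$. The tractable estimators known to reach this sample size require the low-rank component to be incoherent or to have small entries. We show that a condition on the *positions* of the sparse entries is enough to estimate the sum. Our deterministic polynomial-time estimator has effective dimension $rd+s+r^2\kappa^2$, up to logarithms, where $\kappa$ is a spectral discrepancy of the support. Nothing is assumed about the low-rank component or the values of the sparse entries. For square matrices with a uniformly random support, the effective dimension is the optimal $rd+s$ whenever $r\le\sqrt d$ or $rs\le d^2$. The guarantee allows feature-dependent noise and adversarial label contamination, and it is uniform in the confidence level. Without noise it gives recovery to any polynomial number of bits. We also recover the low-rank component itself, outside about $r\kappa$ rows and columns.

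## 1. Introduction

Matrix decomposition theory began with the observation that a low-rank matrix and a sparse matrix can be separated if the former is incoherent [8, 9, 17]. Agarwal, Negahban and Wainwright [1] replaced incoherence by a bound on the entries, called low-spikeness. Thompson [23, 24] carried this theory over to trace regression, where the design is singular. In [23] he asked when exact recovery is possible in that model, and suggested that incoherence would probably be needed.

Such conditions make the two components identifiable. The regression function, however, depends only on their sum. We ask whether the sum can be learned efficiently at the parametric rate with no condition on the low-rank component. We have four requirements.

(a) *Arbitrary components.* The components may be coherent and arbitrarily large, and they may nearly cancel. The sparse component may not have random signs.

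(b) *Additive sample size.* The sample size should scale as $rd+s$. A bound containing the product $rs$ is void once $rs\ge d_1d_2$, although the model may then still have very few parameters.

(c) *No bias.* The error should vanish with the noise.

(d) *Robustness.* As in [23], the noise may depend on the features and a fraction $\epsilon$ of the labels may be corrupted. The tuning should depend neither on $\epsilon$ nor on the failure probability $\delta$.

Section 2 sets up the problem and Section 3 compares our results with earlier work. Section 4 contains the statements and Section 5 discusses their limits. All proofs are in the supplement.

## 2. Framework

Let $p=d_1d_2$ and $d=d_1+d_2$. We write $\|\cdot\|_F$, $\|\cdot\|_N$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Unit balls are $\mathbb B_F,\mathbb B_N,\mathbb B_1$. A *line* is a row or a column. The symbol $\lesssim$ and the letters $C,c$ refer to absolute constants.

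An integer $T\ge2$ gives the number of bits of precision requested. Set
$$\Lambda=\log(dT),\qquad H=\log(eT),\qquad \pi_T=10^{-8}/H .$$
"Polynomial time" means polynomial in $n,d,T$. We count a singular value decomposition or a semidefinite program of polynomial size as a polynomial-time operation.

### 2.1 Trace regression with matrix decomposition

**Assumption 1.** The pair $(X,y)$ satisfies $y=\langle X,M^*\rangle+\xi$, with $\mathbb E[\xi X]=0$ and $|\xi|_{\psi_2}\le\sigma$. For some $L\ge1$ and every matrix $V$,
$$\mathbb E\langle X,V\rangle^2=\|V\|_F^2,\qquad |\langle X,V\rangle|_{\psi_2}\le L\|V\|_F .$$
We observe $n$ independent copies after an adversary has replaced at most $o=\epsilon n$ of the labels.

The value $\sigma=0$ is allowed. By isotropy, $\|\hat M-M^*\|_F^2$ is the excess prediction risk of $\hat M$.

### 2.2 Spread supports

**Definition 2.1.** A nonnegative matrix $P$ is *$(\pi,\kappa)$-spread* if there is a matrix $W$ such that
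$$P_{ij}\le\pi+W_{ij}\ \text{ for all } i,j,\qquad \|W\|_{\rm op}\le\kappa .$$
A set of positions is spread if its indicator matrix is.

**Definition 2.2.** For $1\le r\le d_1\wedge d_2$, $s\ge1$ and $1\le\kappa\le d$, let $\mathcal M=\mathcal M(r,s,\kappa)$ consist of the sums $B+\Gamma$ such that:

- $\operatorname{rank}B\le r$ and $\|\Gamma\|_0\le s$;
- the support of $\Gamma$ is $(\pi_T,\kappa)$-spread after deleting at most $r\kappa^2$ positions.

Define
$$K=rd+s+r^2\kappa^2,\qquad d_{\rm eff}=\Lambda^{10}K .$$

The following table omits logarithms. Its first row is Corollary 4.2. The second follows from the Schur test, and the third from deleting the whole support.

| Support of $\Gamma$ | $\kappa^2$ | $K$ |
|---|---|---|
| independent positions, at most $k$ per line in expectation | $k$ | $rd+s+r^2k$ |
| any set with at most $k$ positions per line | $k^2$ | $rd+s+r^2k^2$ |
| any set | $1\vee s/r$ | $rd+rs$ |

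### 2.3 The estimator

For a sufficiently large absolute constant $C_0$, consider the convex body
$$\mathcal C=C_0\big(\Lambda^2\sqrt r\,\mathbb B_N+\Lambda^{9/2}\sqrt K\,\mathbb B_1\big).$$
Theorem 4.6 constructs a matrix $N(Y,\eta)$, the *anchor*, such that $N(Y,\eta)+\eta\,\mathcal C$ contains every member of $\mathcal M$ within distance $\eta$ of $Y$.

We combine it with the sorted Huber loss of [23]. Let $\omega_i=\sqrt{\log(en/i)}$ and $\|z\|_\sharp=\sum_i\omega_iz_i^\sharp$, where $z^\sharp$ is the nonincreasing rearrangement of $|z|$. The gradient of that loss is
$$\psi_\theta(u)=u-\operatorname*{argmin}_z\big\{\tfrac12\|u-z\|_2^2+\theta\|z\|_\sharp\big\}.$$

Given $\rho_0>0$, set $M_0=0$, $\rho_t=2^{-t}\rho_0$ and $\theta_t=C_1(\sigma+2L\rho_t)$. The absolute constant $C_1$ is fixed in Proposition 8.3. For $t=0,\dots,T-1$, form
$$\mathcal K_t=\big(N(M_t,\rho_t)+\rho_t\mathcal C\big)\cap\big(M_t+\rho_t\mathbb B_F\big).$$
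If $\mathcal K_t$ is empty, put $M_{t+1}=M_t$. Otherwise choose any $M_t'\in\mathcal K_t$, compute the residuals $u_i=y_i-\langle X_i,M'_t\rangle$, and let
$$U_t=M_t'+\frac1n\sum_{i=1}^n\psi_{\theta_t}(u)_i\,X_i,\qquad M_{t+1}=\operatorname*{argmin}_{V\in\mathcal K_t}\|V-U_t\|_F. \tag{1}$$
The estimator is $\hat M=M_T$.

## 3. Contributions and related work

### 3.1 Trace regression

Assuming $\|B\|_\infty\le a$, the bounds of [23, 24] add a term $a\sqrt s$ to the parametric rate, as do those of [1] for the identity design. This term is unavoidable for estimating the pair $(B,\Gamma)$. It does not decrease with $n$.

Wright, Ganesh, Min and Ma [27] recover the pair from $O((rd+s)\log^2d)$ noiseless measurements. They assume a jointly incoherent $B$, a random support and random signs. Tanner and Vary [22] allow arbitrary supports, for $\mu$-incoherent $B$ with $\mu^2r^2s\lesssim p$.

For estimating the sum, Corollary 4.2 removes both the incoherence and the random signs from the model of [27]. The sample size remains optimal up to logarithms when $r\le\sqrt d$ or $rs\le d^2$. For example, with $r=\sqrt d$ and $s=d^{3/2}$, about $d^{3/2}$ samples suffice for every $B$, whereas $rs=d^2$. We know of no earlier polynomial-time guarantee of order $rd+s$, for polynomially large rank, that places no condition on $B$.

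### 3.2 Robust principal component analysis

When the whole matrix is observed, Bringmann, Kolev and Woodruff [7] treat arbitrary inputs. They find a matrix of rank $O(r\log d)$ that disagrees with the input in $O(r^2s\log d)$ positions. This is informative only for error densities below about $1/r^2$. For spread errors, Theorem 4.5 allows a density that does not depend on the rank.

Row weighting has been used against coherence in [12, 26], and against latent correlations in sparse regression in [18]. Discarding lines at successive scales appears in [5, 19].

### 3.3 Comments on the proofs

The main obstacle is cancellation. The norm of $B+\Gamma$ does not control that of $B$, and the set of such sums is not even closed [21]. Lemma 7.2 shows that, for a spread support, cancellation is confined to $O(ra)$ rows and $O(rb)$ columns whenever $ab\gtrsim\kappa^2$. It combines the leverage reweighting of Cohen et al. [13] with an expander inequality of the kind used in [6, 10]. Applying it for all dyadic pairs $(a,b)$ confines cancellation to about $rd+r^2\kappa^2$ entries.

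The algorithm cannot see these lines. It refines a low-rank fit one bit at a time, and it cannot afford to lose new lines for every bit. We therefore attach a weight to each row, column and entry. In each round, all weights recover by a constant factor, while a small set found by a convex program loses a larger factor. A harmonic-sum argument, akin to that of Dietz and Sleator [14], shows that the downweighted set exceeds the budget of one round by only a logarithmic factor.

The outer iteration is related to approximate-projection methods [16]. Its probabilistic analysis adapts the treatment of the sorted Huber loss in [23].

## 4. Formal results

### 4.1 Trace regression with matrix decomposition

**Theorem 4.1.** Grant Assumption 1 and let $\rho_0\ge2\|M^*\|_F$. The estimator (1) is computable in polynomial time. Suppose $\delta\in(0,1)$ and
$$n\ge CL^4\big(d_{\rm eff}+\log(1/\delta)\big),\qquad L^2\epsilon\log(e/\epsilon)\le c .$$
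Then, with probability at least $1-\delta$,
$$\|\hat M-M^*\|_F\lesssim L\sigma\left(\sqrt{\frac{d_{\rm eff}}n}+\sqrt{\frac{\log(1/\delta)}n}+\epsilon\log\frac e\epsilon\right)+\inf_{M\in\mathcal M}\|M-M^*\|_F+2^{-T}\rho_0 .$$
If $\sigma=0$, then with probability at least $1-\delta$ over the design,
$$\|\hat M-M^*\|_F\le2^{-T}\rho_0$$
simultaneously for all $M^*\in\mathcal M$ with $2\|M^*\|_F\le\rho_0$ and all corruptions of $o$ labels.

Any $T$ polynomial in $d$ gives $\Lambda=O(\log d)$. Thus $\rho_0$ may be exponentially crude and the last term exponentially small. In particular, noiseless integer matrices of polynomial bit length are recovered exactly by rounding.

**Corollary 4.2 (Random supports).** Let $\Omega$ contain each position $(i,j)$ independently with probability $\pi_{ij}\le\pi_T$. Let $\bar s=\mathbb E|\Omega|$, and let $k\ge1$ bound the expected number of positions in each line. With probability at least $1-d^{-10}$, all sums $B+\Gamma$ with $\operatorname{rank}B\le r$ and $\operatorname{supp}\Gamma\subset\Omega$ lie in a fixed class $\mathcal M$ with
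$$d_{\rm eff}\lesssim\Lambda^{12}(rd+\bar s+r^2k).$$
If $d_1=d_2$ and the $\pi_{ij}$ are equal, then
$$d_{\rm eff}\lesssim\Lambda^{12}(rd+\bar s)\qquad\text{whenever } r\le\sqrt d\ \text{ or }\ r\bar s\le d^2 .$$

Both $B$ and the values of $\Gamma$ may be chosen after seeing $\Omega$.

*Remark 1 (Optimality).* These sums include linear spaces of dimensions $r(d_1\vee d_2)$ and $|\Omega|$. Hence noiseless recovery needs $n\gtrsim rd+|\Omega|$. With Gaussian noise, the minimax squared error is at least of order $\sigma^2(rd+|\Omega|)/n$, even if $\Omega$ is known. The last bound of the corollary is therefore optimal up to logarithms.

*Remark 2 (Dense supports).* If $s\ge\pi_Tp$, then $\mathbb B_F\subset\sqrt p\,\mathbb B_1\subset\mathcal C$. The trivial anchor $N(Y,\eta)=Y$ then works for all matrices. So for equal $\pi_{ij}$, the restriction $\pi_{ij}\le\pi_T$ costs nothing.

### 4.2 The identity design

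**Theorem 4.3.** Let $Y=M+\Xi$, where $M\in\mathcal M$, $\|M\|_F\le\rho_0$ and $\Xi$ is arbitrary. Run (1) with $U_t=Y$. Then
$$\|\hat M-M\|_F\lesssim\Lambda^2\sqrt r\,\|\Xi\|_{\rm op}+\Lambda^{9/2}\sqrt K\,\|\Xi\|_\infty+2^{-T}\rho_0 .$$

In this statement $K$ cannot be replaced by $rd+s$ for all supports, whatever the running time.

**Proposition 4.4.** There is $\gamma>0$ such that, for infinitely many $d_1=d_2$ and suitable $r,s$, the following holds. For every estimator there are a rank-$r$ plus $s$-sparse matrix $M$ and a noise matrix $\Xi\neq0$ with
$$\|\hat M-M\|_F\ge d^\gamma\big(\sqrt r\,\|\Xi\|_{\rm op}+\sqrt{rd+s}\,\|\Xi\|_\infty\big).$$

We can also recover most of the low-rank component. Write $A_{-I,-J}$ for $A$ with the rows in $I$ and the columns in $J$ set to zero.

**Theorem 4.5.** Suppose $B+\Gamma$ is as in Definition 2.2, $\|Y-B-\Gamma\|_F\le\eta$ and $\|Y\|_F\le2^T\eta$. Given $Y$ and $\eta>0$, one can compute in polynomial time a matrix $\hat B$ of rank at most $8r$ such that
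$$\|(\hat B-B)_{-I,-J}\|_F\le710\,\eta$$
for some sets with $|I|,|J|\lesssim\Lambda^3r\kappa$.

For random errors with $k$ per line, about $r\sqrt k$ lines are lost. This reflects a known obstacle [11]. A random bipartite graph with a planted biclique is an instance with $r=1$, and recovering $B$ on most lines of the biclique would locate it.

### 4.3 Convex localization

Theorems 4.1 and 4.3 follow from the next deterministic result.

**Theorem 4.6.** There is a deterministic polynomial-time map $(Y,\eta)\mapsto N(Y,\eta)$ such that, whenever $\eta>0$ and $\|Y\|_F\le2^T\eta$,
$$\mathcal M\cap(Y+\eta\mathbb B_F)\subset N(Y,\eta)+\eta\,\mathcal C .$$

## 5. Discussion

For the regression function, the question of [23] has an answer that does not involve incoherence: it suffices that the support be spread. If $\|B\|_\infty\le a$ is also known, clipping $\hat M$ to $[-a,a]$ estimates $B$ with error at most $\|\hat M-B-\Gamma\|_F+2a\sqrt s$. The spikiness term thus arises only when the sum is split.

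The results have limits. We do not reach $rd+s$ for concentrated supports, nor for random supports with both $r\gg\sqrt d$ and $rs\gg d^2$. In these ranges, the bounds of [22, 27] can be better when $B$ is incoherent. We do not claim that $r^2\kappa^2$ is the best possible extra term.

Our estimator also needs $r,s,\kappa,\sigma$ and $L$, whereas that of [23] adapts to $r$ and $s$. The constants and logarithmic powers were chosen to simplify the proofs, and they are far too large for practical use.

---

# Supplementary material

## 6. Basic notation

The entrywise product is $\circ$, and $A_S=\mathbf 1_S\circ A$ for a set $S$ of positions. Let $m$ be the least even integer with $2^{m/2}\ge2\kappa/\pi_T$. Then
$$m\lesssim\Lambda,\qquad 2^m\lesssim\kappa^2\Lambda^2 .$$
Throughout Section 7, $(a,b)=(2^\ell,2^{m-\ell})$ for some $\ell\in\{0,\dots,m\}$.

Call a set or a nonnegative matrix *$h$-light* if it is $(h\pi_T,2h\kappa)$-spread. Lightness passes to entrywise smaller matrices. The parameter $h$ adds under sums and scales under multiplication by positive numbers.

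## 7. Proofs of Theorems 4.5 and 4.6

### 7.1 Ridge scores and spread sets

For $\lambda>0$ and a matrix $A$ with rows $A_i^\top$, define the *row scores*
$$\tau_i^\lambda(A)=A_i^\top(A^\top A+\lambda\,\mathrm{Id})^{-1}A_i=\big[f(AA^\top/\lambda)\big]_{ii},\qquad f(x)=\frac x{1+x}.$$
Column scores are the row scores of $A^\top$. Both families sum to
$$\operatorname{df}_\lambda(A)=\sum_j\frac{\sigma_j(A)^2}{\sigma_j(A)^2+\lambda}\le\operatorname{rank}A .$$
We use two properties.

- **(S1)** Row scores are nondecreasing in $AA^\top$, because $f$ is operator monotone. So shrinking columns or truncating the singular value decomposition cannot increase them.
- **(S2)** Shrinking rows other than $i$ cannot decrease $\tau^\lambda_i$. Halving row $i$ divides $\tau^\lambda_i$ by at most $4$. Both facts follow from the first formula.

To *flatten the rows of $A$ to level $\alpha$*, repeatedly halve a row whose score exceeds $\alpha$. Write the result as $FA$, with $F$ diagonal. The next lemma is a version of the reweighting lemma of [13].

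**Lemma 7.1.** Flattening terminates and changes at most $4\operatorname{rank}(A)/\alpha$ rows. Moreover, let $F^0$ be diagonal with entries in $\{1,\frac12,\frac14,\dots\}$. If all row scores of $F^0A$ are at most $\alpha$, then $F\succeq F^0$.

*Proof.* Suppose that at some stage $F\succeq F^0$ and $F_{ii}=F^0_{ii}$. By (S2), $\tau^\lambda_i(FA)\le\tau^\lambda_i(F^0A)\le\alpha$, so row $i$ is not halved. Hence $F\succeq F^0$ throughout. The matrix $F^0=2^{-q}\mathrm{Id}$ qualifies for large $q$, so the process stops.

A row has score above $\alpha/4$ just after its last halving, and by (S2) this remains true afterwards. The scores sum to at most $\operatorname{rank}A$, which bounds the number of changed rows. ∎

**Lemma 7.2.** Let $S$ be $10^7H$-light and $\operatorname{rank}G\le q$. There are sets with $|I|\le4qa$ and $|J|\le4qb$ such that
$$\|G_{-I,-J}\|_F^2\le2\|G_{S^c}\|_F^2 .$$

*Proof.* Fix $\lambda>0$. Flatten the rows of $G$ to level $1/a$, and then the columns to level $1/b$. By (S1), the resulting matrix $G^\flat$ satisfies both bounds. Let $I,J$ be the changed lines. Lemma 7.1 bounds their number.

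Take a compact singular value decomposition $G^\flat=U\Sigma V^\top$. Let $g_i$ and $g_j'$ be the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$. By Cauchy–Schwarz,
$$\|g_i\|_2^4=\Big(\sum_kU_{ik}^2\sigma_k\Big)^2\le\tau_i^\lambda(G^\flat)\sum_kU_{ik}^2(\sigma_k^2+\lambda).$$
Therefore $\sum_i\|g_i\|_2^4\le(\|G^\flat\|_F^2+q\lambda)/a$. The same holds for the $g_j'$, with $b$ in place of $a$. Since $(G^\flat_{ij})^2=\langle g_i\otimes g_i,\,g_j'\otimes g_j'\rangle$, we get
$$\|G^\flat\circ G^\flat\|_N\le\frac{\|G^\flat\|_F^2+q\lambda}{\sqrt{ab}} .$$

Now pair the inequality of Definition 2.1 with the nonnegative matrix $G^\flat\circ G^\flat$. This gives
$$\|G^\flat_S\|_F^2\le10^7H\Big(\pi_T+\frac{2\kappa}{\sqrt{ab}}\Big)\big(\|G^\flat\|_F^2+q\lambda\big)\le\tfrac12\big(\|G^\flat\|_F^2+q\lambda\big).$$
Flattening only shrinks entries, and it leaves those outside the lines $I,J$ unchanged. Hence
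$$\|G_{-I,-J}\|_F^2\le\|G^\flat\|_F^2\le2\|G_{S^c}\|_F^2+q\lambda .$$
There are finitely many pairs $(I,J)$, so one of them occurs along a sequence $\lambda\to0$. ∎

**Lemma 7.3.** Let $\Gamma$ be as in Definition 2.2, let $S$ be $(9\cdot10^6H)$-light, and let $\operatorname{rank}G\le q$. There are sets with $|I|\le(4q+r)a$ and $|J|\le(4q+r)b$ such that $\operatorname{supp}\Gamma_{-I,-J}$ is $1$-light and
$$\|G_{-I,-J}\|_F\le\sqrt2\,\|G_{(S\cup\operatorname{supp}\Gamma)^c}\|_F .$$

*Proof.* Consider the at most $r\kappa^2$ deleted positions in Definition 2.2. Let $I_0$ be the rows containing more than $\kappa^2/a$ of them, and $J_0$ the columns containing more than $\kappa^2/b$. Then $|I_0|\le ra$ and $|J_0|\le rb$.

By the Schur test, the indicator of the deleted positions outside these lines has operator norm at most $\kappa^2/\sqrt{ab}\le\kappa$. Thus $\Omega=\operatorname{supp}\Gamma_{-I_0,-J_0}$ is $1$-light. Apply Lemma 7.2 to $G_{-I_0,-J_0}$ and $S\cup\Omega$, and add $I_0,J_0$ to the resulting lines. ∎

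### 7.2 The reweighting algorithm

The input is $(Y,\eta)$ and a pair $(a,b)$. Set
$$\Delta_t=500\cdot2^{T-t}\eta,\qquad \lambda_t=\frac{\Delta_t^2}{25r},\qquad \alpha_t=10^{-8}(1+t/T).$$
The state at time $t$ is a matrix $B_t$ and nonnegative integer *debts* $x_i$, $x'_j$, $z_{ij}$, attached to rows, columns and positions. Initially all of these are zero. The debts define weights
$$D_t=\operatorname{diag}(2^{-x_i}),\qquad D_t'=\operatorname{diag}(2^{-x_j'}),\qquad Z_t=(2^{-z_{ij}}),$$
and the weighted residual is
$$R_t=Z_t\circ\big(D_t(Y-B_t)D_t'\big).$$
Let $\hat I_t,\hat J_t,\hat\Omega_t$ be the rows, columns and positions with positive debt.

Each round $t=0,\dots,T-1$ has five steps.

1. **Fit.** Minimize the jointly convex function
$$\sum_{i,j}\frac{(R_t-Z_t\circ E)_{ij}^2}{10^{-6}+u_i+v_j+P_{ij}} \tag{2}$$
over matrices $E$ and nonnegative $u,v,P$, subject to
$$\|E\|_F\le2\Delta_t,\qquad \|E\|_N\le6\sqrt r\,\Delta_t,$$
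$$\|u\|_1\le37ra,\qquad \|v\|_1\le37rb,\qquad \|P\|_1\le s,\qquad P\text{ is $1$-light}.$$

2. **Threshold.** Let $I_t,J_t,\Omega_t$ be the sets where $u,v,P$, respectively, are at least $10^{-6}$. Let $\bar E$ be a best approximation of $E$ of rank at most $10^6r$. Put $\tilde B=B_t+D_t^{-1}\bar ED_t'^{-1}$.

3. **Repay and charge.** Decrease every positive debt by $1$. Then add $8$ to the debts in $I_t$, $J_t$ and $\Omega_t$. Call the resulting weights $\bar D,\bar D',Z_{t+1}$.

4. **Flatten.** With ridge parameter $\lambda_{t+1}$, flatten the rows of $\bar D\tilde B\bar D'$ to level $\alpha_{t+1}/a$, and then its columns to level $\alpha_{t+1}/b$. Each halving adds $1$ to the debt of that line. This defines $D_{t+1}$ and $D'_{t+1}$.

5. **Truncate.** From $\bar A=D_{t+1}\tilde BD'_{t+1}$, discard the singular values whose squares are at most $\lambda_{t+1}$. Define $B_{t+1}$ so that the result equals $D_{t+1}B_{t+1}D'_{t+1}$.

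Step 2 guarantees that
$$|I_t|\le37\cdot10^6ra,\quad |J_t|\le37\cdot10^6rb,\quad |\Omega_t|\le10^6s,\quad \Omega_t\text{ is $10^6$-light}. \tag{3}$$

### 7.3 Deterministic bounds

The first lemma holds for every input. In particular, the algorithm always runs in polynomial time.

**Lemma 7.4.** In each round, the total charge to a line is at most $C\Lambda$.

*Proof.* Put $A=D_tB_tD_t'$. At ridge parameter $\lambda_t$, its row scores are at most $\alpha_t/a$ and its column scores are at most $\alpha_t/b$. This is trivial for $t=0$. For $t>0$ it follows from Steps 4 and 5 of the previous round and (S1).

Choose an integer $q$ with $8\le q\lesssim\Lambda$ and $3200\,r\,4^{-q}\le10^{-8}/(2^mT)$. Since $2^{-8}D_t\preceq\bar D\preceq2D_t$, the diagonal entries of
$$F^0=2^{-q}D_t\bar D^{-1}$$
are powers of two in $[2^{-q-1},1]$. Consider
$$Q=F^0\bar D\tilde B\bar D'=2^{-q}(A+\bar E)D_t'^{-1}\bar D' .$$
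We have $\bar D'\preceq2D_t'$, $\|\bar E\|_{\rm op}\le2\Delta_t$ and $\lambda_{t+1}=\lambda_t/4=\Delta_t^2/(100r)$. Therefore
$$\frac{QQ^\top}{\lambda_{t+1}}\preceq\frac{4^{1-q}\big(2AA^\top+8\Delta_t^2\,\mathrm{Id}\big)}{\lambda_{t+1}}\preceq\frac{AA^\top}{\lambda_t}+\frac{10^{-8}}{aT}\,\mathrm{Id}.$$
The function $f$ is operator monotone and $1$-Lipschitz on $[0,\infty)$. So the row scores of $Q$ at parameter $\lambda_{t+1}$ are at most
$$\frac{\alpha_t}a+\frac{10^{-8}}{aT}=\frac{\alpha_{t+1}}a .$$
By Lemma 7.1, no row is halved more than $q+1$ times. The same argument applies to the columns, using $D_{t+1}\preceq2D_t$. The total charge is at most $q+9$. ∎

**Lemma 7.5.** Let $h_0=0$ and $h_{t+1}=(h_t-1)_++c_t$, with integers $0\le c_t\le U$. Then
$$\mathbf 1\{h_t>0\}\le U\sum_{k=1}^t\frac{\mathbf 1\{c_{t-k}>0\}}k .$$

*Proof.* Suppose $h_t>0$, and let $t-j$ be the last earlier time at which the debt was zero. Then
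$$1\le h_t=\sum_{k=1}^jc_{t-k}-(j-1).$$
So at least $j/U$ of these $j$ charges are positive. Each of them contributes at least $1/j$ to the sum. ∎

Apply this lemma to each position, with $U=8$. By (3) and $\sum_{k\le T}1/k\le H$, for all $t\le T$,
$$\hat\Omega_t\text{ is }(8\cdot10^6H)\text{-light},\qquad |\hat\Omega_t|\le8\cdot10^6Hs. \tag{4}$$

**Proposition 7.6.** Under the hypotheses of Theorem 4.5, for every $t\le T$,
$$\operatorname{rank}B_t\le8r,\qquad \|R_t\|_F\le\Delta_t .$$
Moreover, $|\hat I_T|\lesssim\Lambda^2ra$ and $|\hat J_T|\lesssim\Lambda^2rb$.

*Proof.* We prove the first two claims by induction. They hold at $t=0$. Assume them at some $t<T$, and drop the index $t$ from $D,D',Z,R,\Delta$. Let $\Xi=Y-B-\Gamma$. Then
$$\|D\Xi D'\|_F\le\eta\le10^{-3}\Delta .$$

*The convex program has a good feasible point.* The matrix $G=D(B-B_t)D'$ has rank at most $9r$. Outside $\hat\Omega_t\cup\operatorname{supp}\Gamma$ it equals $R-D\Xi D'$. By (4) and Lemma 7.3, there are sets with $|I|\le37ra$ and $|J|\le37rb$ such that $E^*=G_{-I,-J}$ satisfies
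$$\|E^*\|_F\le\sqrt2(\Delta+\eta)\le2\Delta .$$
It follows that $\|E^*\|_N\le6\sqrt r\Delta$. Let $u,v,P$ be the indicators of $I$, $J$ and $\operatorname{supp}\Gamma_{-I,-J}$. Together with $E^*$, they form a feasible point.

Positions with $u_i+v_j+P_{ij}\ge1$ contribute at most $\|R-Z\circ E^*\|_F^2\le9\Delta^2$ to (2). At all other positions $R-Z\circ E^*=Z\circ(D\Xi D')$, so these contribute at most $10^6\eta^2\le\Delta^2$. The minimum is therefore at most $10\Delta^2$.

*The new residual is concentrated on the charged set.* Call $(i,j)$ *covered* if $i\in I_t$, $j\in J_t$ or $(i,j)\in\Omega_t$. At uncovered positions, the denominator of (2) at the minimizer is below $4\cdot10^{-6}$. So $R-Z\circ E$ has norm at most $\sqrt{4\cdot10^{-5}}\,\Delta\le0.007\Delta$ on those positions. Also,
$$\|E-\bar E\|_F\le\frac{\|E\|_N}{\sqrt{10^6r}}\le0.006\Delta .$$
Consequently $\tilde R=Z\circ(D(Y-\tilde B)D')=R-Z\circ\bar E$ satisfies
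$$\|\tilde R\|_F\le3\Delta,\qquad \|\tilde R_{\rm uncovered}\|_F\le0.013\Delta. \tag{5}$$

*The new fit is accurate outside a few lines.* The matrix $(D(B-\tilde B)D')_{-I_t,-J_t}$ has rank at most $(10^6+9)r$. By (5), its norm outside $\hat\Omega_t\cup\Omega_t\cup\operatorname{supp}\Gamma$ is at most $0.014\Delta$. The set $\hat\Omega_t\cup\Omega_t$ is $(9\cdot10^6H)$-light. Lemma 7.3 and (3) give sets $I_*\supset I_t$ and $J_*\supset J_t$ with
$$|I_*|\le5\cdot10^7ra,\qquad |J_*|\le5\cdot10^7rb,$$
$$\|(D(B-\tilde B)D')_{-I_*,-J_*}\|_F\le0.02\Delta. \tag{6}$$

*Truncation restores the rank.* A line weight at most doubles in one round. By (6), the matrix $\bar A_{-I_*,-J_*}$ is thus within $0.08\Delta$ of a matrix of rank at most $r$. Write $\lambda=\lambda_{t+1}=\Delta^2/(100r)$. The Eckart–Young theorem gives
$$\operatorname{df}_\lambda(\bar A_{-I_*,-J_*})\le r+(0.08\Delta)^2/\lambda\le2r .$$

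After Step 4, the scores of the rows in $I_*$ sum to at most $2\cdot10^{-8}|I_*|/a\le r$. By (S2), deleting these rows lowers $\operatorname{df}_\lambda$ by at most $r$. By (S1), this deletion does not raise any column score. Deleting the columns in $J_*$ therefore lowers $\operatorname{df}_\lambda$ by at most $r$ more. We conclude that
$$\operatorname{df}_\lambda(\bar A)\le4r .$$

Each singular value kept in Step 5 contributes more than $1/2$ to this sum. Hence $\operatorname{rank}B_{t+1}\le8r$. Each discarded singular value satisfies $\sigma_j^2\le2\lambda\,\sigma_j^2/(\sigma_j^2+\lambda)$. So the discarded part has Frobenius norm at most $\sqrt{8r\lambda}\le0.283\Delta$.

*The residual halves.* The product of the three weights at a position grows by a factor of at most $8$. At a covered position the factor is at most $8\cdot2^{-8}=1/32$. By (5),
$$\|R_{t+1}\|_F\le\Big(8\cdot0.013+\frac3{32}+0.283\Big)\Delta<\frac\Delta2=\Delta_{t+1}.$$
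This completes the induction.

*Few lines remain in debt.* In every round $\operatorname{rank}\tilde B\le(10^6+8)r$. By (3) and Lemma 7.1, at most $Cra$ rows are charged per round. Apply Lemma 7.5 with $U=C\Lambda$, as Lemma 7.4 permits, and sum over the rows. This gives $|\hat I_T|\lesssim\Lambda Hra\lesssim\Lambda^2ra$. The bound for columns is proved in the same way. ∎

All weights equal $1$ outside the indebted lines and positions. Since $\Delta_T=500\eta$, the proposition yields
$$\big\|\big((Y-B_T)_{-\hat I_T,-\hat J_T}\big)_{\hat\Omega_T^c}\big\|_F\le500\,\eta. \tag{7}$$

### 7.4 Proof of Theorem 4.5

Run the algorithm with $a=b=2^{m/2}\lesssim\kappa\Lambda$, and output $\hat B=B_T$. The matrix $(B-B_T)_{-\hat I_T,-\hat J_T}$ has rank at most $9r$. By (7), its norm outside $\hat\Omega_T\cup\operatorname{supp}\Gamma$ is at most $501\eta$.

By Lemma 7.3, removing $37ra$ more rows and $37ra$ more columns leaves norm at most $501\sqrt2\,\eta\le710\eta$. Proposition 7.6 bounds the total number of removed lines by $C\Lambda^2ra\lesssim\Lambda^3r\kappa$. ∎

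### 7.5 Proof of Theorem 4.6

A *rectangle* is a product of a set of rows and a set of columns. Restricting a matrix to a rectangle does not increase its rank.

**Lemma 7.7.** Given sets $I_\ell,J_\ell$ for $0\le\ell\le m$, one can partition the positions into rectangles $Q_\ell\subset I_\ell^c\times J_\ell^c$ and a remainder $S$. If $|I_\ell|\le h2^\ell$ and $|J_\ell|\le h2^{m-\ell}$ for all $\ell$, then
$$|S|\le hd+2mh^22^m .$$

*Proof.* Assign row $i$ to the largest $\ell$ with $i\notin I_\ell$, if there is one. Let $Q_\ell$ be the product of the rows assigned to $\ell$ with $J_\ell^c$.

Unassigned rows lie in $I_0$ and contribute at most $hd_2$ positions to $S$. Rows assigned to $m$ contribute at most $hd_1$. Rows assigned to $\ell<m$ lie in $I_{\ell+1}$, so they contribute at most $|I_{\ell+1}||J_\ell|\le2h^22^m$. ∎

*Construction of the anchor.* Run the algorithm for each $\ell=0,\dots,m$. Denote its final outputs by $B^\ell,\hat I^\ell,\hat J^\ell,\hat\Omega^\ell$. Apply Lemma 7.7 to the sets $\hat I^\ell,\hat J^\ell$ to obtain $Q_\ell$ and $S$. Define
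$$N=B^\ell\ \text{ on }Q_\ell\setminus\hat\Omega^\ell,\qquad N=Y\ \text{ elsewhere}.$$

*Containment.* Let $M=B+\Gamma\in\mathcal M$ satisfy $\|Y-M\|_F\le\eta$. By Proposition 7.6, the size condition of Lemma 7.7 holds with $h=C\Lambda^2r$. Together with (7), this gives
$$|S|\lesssim\Lambda^2rd+\Lambda^7r^2\kappa^2,\qquad \|M-N\|_F\lesssim\sqrt\Lambda\,\eta .$$

Fix $\ell$ and put $G_\ell=(B-B^\ell)_{Q_\ell}$. Its rank is at most $9r$, and its norm outside $\hat\Omega^\ell\cup\operatorname{supp}\Gamma$ is at most $501\eta$. Apply Lemma 7.3 to $G_\ell$ once for each pair $(2^{\ell'},2^{m-\ell'})$. Then apply Lemma 7.7, with $h=37r$, to the resulting lines. We obtain a partition into rectangles $Q_{\ell,\ell'}$ and a remainder $S_\ell$, with
$$\|(G_\ell)_{Q_{\ell,\ell'}}\|_F\le710\,\eta,\qquad |S_\ell|\lesssim rd+\Lambda^3r^2\kappa^2 .$$

Let $G=\sum_{\ell,\ell'}(G_\ell)_{Q_{\ell,\ell'}}$. Its $(m+1)^2$ summands have disjoint supports and rank at most $9r$. Hence
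$$\|G\|_N\lesssim\Lambda^2\sqrt r\,\eta,\qquad \|G\|_F\lesssim\Lambda\eta .$$
The matrix $M-N-G$ vanishes outside
$$S\ \cup\ \operatorname{supp}\Gamma\ \cup\ \bigcup_\ell\big(S_\ell\cup\hat\Omega^\ell\big).$$
By (4) and the bounds above, this set has at most $C\Lambda^7K$ elements. Since $\|M-N-G\|_F\lesssim\Lambda\eta$, Cauchy–Schwarz gives
$$\|M-N-G\|_1\lesssim\Lambda^{9/2}\sqrt K\,\eta .$$
Thus $M-N\in\eta\,\mathcal C$ when $C_0$ is large enough. ∎

## 8. Proofs of Theorems 4.1 and 4.3

Let $\mathcal D=\mathcal C\cap\mathbb B_F$ and $\|A\|_{\mathcal D}^*=\sup_{V\in\mathcal D}\langle A,V\rangle$. Write $\mathscr G$ for the Gaussian width. The standard bounds $\mathscr G(\mathbb B_N)\le\sqrt{d_1}+\sqrt{d_2}$ and $\mathscr G(\mathbb B_1)\le\sqrt{2\log(2p)}$ give
$$\mathscr G(\mathcal D)\lesssim\sqrt{d_{\rm eff}}. \tag{8}$$

### 8.1 Deterministic bounds

**Lemma 8.1.** Let $M\in\mathcal M$ with $\|M\|_F\le\rho_0$, and let $\rho_*\ge0$. Suppose that $\|U_t-M\|^*_{\mathcal D}\le\rho_t/8$ whenever $\rho_t\ge\rho_*$ and $M\in\mathcal K_t$. Then
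$$\|M_T-M\|_F\le\rho_T\vee3\rho_* .$$

*Proof.* By construction, $\|M_{t+1}-M_t\|_F\le\rho_t$ for every $t$. In particular, $\|M_t\|_F\le2\rho_0\le2^T\rho_t$ for $t<T$.

Suppose $\|M_t-M\|_F\le\rho_t$ and $\rho_t\ge\rho_*$. Theorem 4.6 gives $M\in\mathcal K_t$. Since $\mathcal K_t$ is convex and $\mathcal K_t-\mathcal K_t\subset2\rho_t\mathcal D$, the projection inequality yields
$$\|M_{t+1}-M\|_F^2\le\langle U_t-M,\,M_{t+1}-M\rangle\le2\rho_t\cdot\frac{\rho_t}8=\rho_{t+1}^2 .$$
So $\|M_t-M\|_F\le\rho_t$ holds up to time $T$, or up to the first time $t$ with $\rho_t<\rho_*$. In the second case, the remaining steps move the iterate by at most $2\rho_t$ in total. ∎

For $\nu\ge0$ and $v\in\mathbb R^n$, put $|v|_\nu=\|v\|_\sharp+\nu\|v\|_2$.

**Lemma 8.2.** Suppose $\langle w,v\rangle\le\frac\theta2|v|_\nu$ for all $v$, and $\|z\|_0\le o$. Then
$$|\psi_\theta(w+z)-w|_\nu\lesssim\theta\big(\nu^2+n\epsilon\log(e/\epsilon)\big).$$

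*Proof.* Write the minimizer that defines $\psi_\theta(w+z)$ as $z+h$, so that $\psi_\theta(w+z)=w-h$. The optimality condition gives
$$\|h\|_2^2\le\langle w,h\rangle+\theta\big(\|z\|_\sharp-\|z+h\|_\sharp\big).$$
Let $\varpi^2=\sum_{i\le o}\omega_i^2\le2n\epsilon\log(e/\epsilon)$. The rearrangement inequality for the Slope norm [4, Lemma A.1] states that
$$\|z\|_\sharp-\|z+h\|_\sharp\le\varpi\|h\|_2-\sum_{i>o}\omega_ih_i^\sharp\le2\varpi\|h\|_2-\|h\|_\sharp .$$
With $\mu=\nu+2\varpi$, we obtain $\|h\|_2^2+\frac\theta2\|h\|_\sharp\le\theta\mu\|h\|_2$. Hence $\|h\|_2\le\theta\mu$ and $\|h\|_\sharp\le2\theta\mu^2$. It follows that $|h|_\nu\le3\theta\mu^2$. ∎

### 8.2 Properties for subgaussian $(X,\xi)$

We use the quadratic process bound of Dirksen [15, Theorem 5.5] and Bednorz [3]. Let $\mathcal F$ be a class with $\psi_2$-radius at most $3$, and let $\gamma_2$ be its Talagrand functional for the $\psi_2$-distance. For $k$ independent identically distributed observations and $u\ge1$, with probability at least $1-e^{-u}$,
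$$\sup_{f\in\mathcal F}\Big|\sum_{i\le k}(f_i^2-\mathbb Ef^2)\Big|\lesssim\gamma_2^2+\gamma_2\sqrt k+\sqrt{ku}+u. \tag{9}$$
Here $f_i$ is the value of $f$ at the $i$th observation.

Fix $V_0\in\mathbb B_F$, and let $\mathcal D'=\mathcal D+[-1,1]V_0$. Consider the class
$$\mathcal F=\big\{\langle X,V\rangle/L+\beta\,\xi/\sigma:\ V\in\mathcal D',\ |\beta|\le1\big\},$$
where $\xi/\sigma$ means $0$ if $\sigma=0$. It is convex and symmetric, with $\psi_2$-radius at most $3$. By (8) and the majorizing measure theorem [20], $\gamma_2\lesssim\sqrt{d_{\rm eff}}$.

**Proposition 8.3.** Suppose $\nu^2:=d_{\rm eff}+\log(2/\delta)\le n$. There is an absolute constant $C_1$ such that, with probability at least $1-\delta$, all $f,g\in\mathcal F$ and $v\in\mathbb R^n$ satisfy
$$\Big|\frac1n\sum_if_ig_i-\mathbb Efg\Big|\lesssim\frac\nu{\sqrt n},\qquad \Big|\sum_if_iv_i\Big|\le\frac{C_1}2|v|_\nu .$$

*Proof.* We have $fg=(\frac{f+g}2)^2-(\frac{f-g}2)^2$, and both halves belong to $\mathcal F$. So (9) with $k=n$ gives the first bound with probability at least $1-\delta/2$.

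For the second bound, apply (9) to every subset of $k$ observations, for every $k$, with $u=\log(2/\delta)+2k\omega_k^2$. Since $\binom nk\le e^{k\omega_k^2}$ and $\omega_k\ge1$, the total failure probability is at most $\delta/2$. On the resulting event, for all $f$ and $k$,
$$\Big(\sum_{i\le k}(f_i^\sharp)^2\Big)^{1/2}\le C\big(\sqrt k\,\omega_k+\nu\big).$$

Given $f$, let $k$ be the largest index with $f_k^\sharp>2C\omega_k$, or $k=0$ if there is none. If $k\ge1$, the display forces $\sqrt k\,\omega_k\le\nu$. So the $k$ largest coordinates have Euclidean norm at most $2C\nu$. The others satisfy $f_i^\sharp\le2C\omega_i$. Hence $\sum_if_i^\sharp v_i^\sharp\le2C|v|_\nu$, and $C_1=4C$ works. ∎

### 8.3 Proof of Theorem 4.1

The running time follows from Theorem 4.6. Choose $M\in\mathcal M$ whose distance $\chi=\|M^*-M\|_F$ is within $2^{-T}\rho_0$ of the infimum. Since $0\in\mathcal M$, we may assume $\chi\le\|M^*\|_F$. Then $\|M\|_F\le\rho_0$.

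Take $V_0=(M^*-M)/\chi$, or $V_0=0$ if $\chi=0$, and work on the event of Proposition 8.3. Put
$$\zeta=\frac\nu{\sqrt n}+\epsilon\log\frac e\epsilon .$$

Suppose $M\in\mathcal K_t$ and $\rho_t\ge\chi$. Then $M^*-M_t'\in2\rho_t\mathcal D'$. With $\varsigma=\sigma+2L\rho_t$, the uncorrupted residuals
$$w_i=\langle X_i,M^*-M_t'\rangle+\xi_i$$
therefore equal $\varsigma f_i$ for some $f\in\mathcal F$. Since $\theta_t=C_1\varsigma$, the vector $w$ satisfies the hypothesis of Lemma 8.2. The observed residual vector $u$ differs from $w$ in at most $o$ coordinates.

Fix $V\in\mathcal D$ and put $g=\langle X,V\rangle/L\in\mathcal F$. Isotropy and $\mathbb E[\xi X]=0$ give $L\varsigma\,\mathbb Efg=\langle M^*-M_t',V\rangle$. Consequently
$$\langle U_t-M^*,V\rangle=L\varsigma\Big(\frac1n\sum_if_ig_i-\mathbb Efg\Big)+\frac Ln\sum_i\big(\psi_{\theta_t}(u)-w\big)_i\,g_i .$$
By Proposition 8.3 and Lemma 8.2, the right side is at most $C_2L\varsigma\zeta$, for an absolute constant $C_2$. Since $\mathcal D\subset\mathbb B_F$,
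$$\|U_t-M\|_{\mathcal D}^*\le C_2L\sigma\zeta+2C_2L^2\zeta\rho_t+\chi .$$

The hypotheses on $n$ and $\epsilon$ ensure that $2C_2L^2\zeta\le1/16$. Lemma 8.1 thus applies with
$$\rho_*=16\,(C_2L\sigma\zeta+\chi).$$
Adding $\chi$ by the triangle inequality proves the first claim.

If $\sigma=0$ and $M^*\in\mathcal M$, take $M=M^*$ and $V_0=0$. Then $\rho_*=0$, and the event depends neither on $M^*$ nor on the corruptions. This proves the second claim. ∎

### 8.4 Proof of Theorem 4.3

Apply Lemma 8.1 with $\rho_*=8\|\Xi\|^*_{\mathcal D}$. By duality of norms,
$$\|\Xi\|^*_{\mathcal D}\le C_0\big(\Lambda^2\sqrt r\,\|\Xi\|_{\rm op}+\Lambda^{9/2}\sqrt K\,\|\Xi\|_\infty\big).\qquad∎$$

### 8.5 Proof of Corollary 4.2

The matrix $W=\mathbf 1_\Omega-(\pi_{ij})$ is a sum of independent centered matrices of norm at most $1$, with variance parameter at most $k$. By the matrix Bernstein inequality [25, Theorem 1.6] and a Chernoff bound, with probability at least $1-d^{-10}$,
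$$\|W\|_{\rm op}\lesssim\sqrt{k\log d}+\log d,\qquad |\Omega|\le2\bar s+C\log d .$$
Also $\|W\|_{\rm op}\le d$ always, and $(\mathbf 1_\Omega)_{ij}\le\pi_T+W_{ij}$. So we may take $s=2\bar s+C\log d$ and $\kappa=d\wedge C\sqrt k\log d$.

In the uniform square case, $k=1\vee(2\bar s/d)$. Either stated condition then gives $r^2k\lesssim rd+\bar s$. ∎

### 8.6 Proof of Proposition 4.4

Alman and Williams [2, Theorem 1.1] prove the following. For every sufficiently small $\beta>0$ there is $\beta'>0$ such that, for all large powers of two $h$, the $h\times h$ Walsh–Hadamard matrix $A$ can be given rank at most $h^{1-\beta'}$ by changing at most $h^{1+\beta}$ entries.

Fix such a $\beta<1$. Take $d_1=d_2=h$, $r=\lceil h^{1-\beta'}\rceil$ and $s=\lceil h^{1+\beta}\rceil$. The observation $Y=0$ arises from both $(M,\Xi)=(A,-A)$ and $(M,\Xi)=(-A,A)$. In one of these two cases, the error is at least $\|A\|_F=h$.

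On the other hand, $\|A\|_{\rm op}=\sqrt h$ and $\|A\|_\infty=1$. Thus
$$\sqrt r\,\|\Xi\|_{\rm op}+\sqrt{rd+s}\,\|\Xi\|_\infty\lesssim h^{1-\beta'/2}+h^{(1+\beta)/2}.$$
Any positive $\gamma<\frac12\min(\beta',1-\beta)$ therefore works for large $h$. ∎
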